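# A CONVERSE TO SHAPLEY'S THEOREM AND THE EXACT REACH OF EXPERT ANCHORING IN MARKOV GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Expert-anchored self-play adds penalties on the players' occupancy measures to a zero-sum Markov game. One choice, the difference of the players' discounted KL divergences from reference policies, is known to give a zero-sum convex Markov game. We classify all continuous choices. The anchored game has a value in every environment if and only if the penalties are constant-sum and are discounted sums of convex-concave functions of the local policies. In other words, a minimax theorem holds only when Shapley's recursion applies. For every other choice, either equilibria can fail to exist, or they can be nonunique and, under a Hölder condition, are PPAD-hard to compute. Among differences of $f$-divergences, only KL always admits an equilibrium.

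We then fix the discount $\gamma$ and the KL strength $\tau$, and determine how much departure from this class anchoring can absorb. Let $\ell$ measure nonlinearity in the occupancy measure and $\delta$ the distance from zero-sum. If $\ell+\delta/4<\tau(1-\gamma)$, the equilibrium is unique, however large the zero-sum rewards are. Simultaneous, equal-step natural policy gradient, annealed from the expert, finds it in polynomially many steps. The threshold is exact for every $\gamma$: beyond it, uniqueness fails, nonlinearity alone can destroy existence, and the general-sum part alone makes the problem PPAD-hard.

## 1 INTRODUCTION

Agents trained by self-play are often kept near a policy learned from people, so that they remain usable as partners (Jacob et al., 2022; Bakhtin et al., 2022). A designer can do this in many ways. The penalty may compare policies or occupancy measures, it may use any divergence, and a player may or may not be credited for its opponent's penalty.

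Anonymous (2026) analyzes one design. Each player pays its own discounted KL divergence and receives its opponent's. That paper shows that the result is a zero-sum convex Markov game (cMG), and studies local convergence of simultaneous updates and global convergence of alternating updates with unequal step sizes. It leaves general-sum interaction open, although collaboration is the main motivation for anchoring.

The appeal of cMGs is that they allow objectives with no Bellman equation (Gemp et al., 2024; Kalogiannis et al., 2025). One might therefore expect KL anchoring to be one example in a large class. We ask: *which anchors make self-play well posed, and how far beyond zero-sum additive rewards can they carry it?*

**Scope of the guarantees.** Games have two players, and policies are tabular and stationary. The classification concerns anchors that are specified independently of the environment, for players with a common action set, over all discount factors. The threshold concerns a fixed discount factor and arbitrary finite action sets. We do not optimize the degrees of polynomial bounds.

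### 1.1 Contributions

- *A converse to Shapley's theorem.* We classify all continuous anchors (Theorem 1). Those that always give a value are exactly the statewise regularizers of zero-sum Markov games. This reverses the inclusion of Anonymous (2026). The conclusion is stable under approximation (Theorem 2) and singles out KL among $f$-divergences (Corollary 3).
- *Simultaneous self-play beyond zero-sum.* When $\ell+\delta/4<\tau(1-\gamma)$, annealed self-play converges to the unique equilibrium at a polynomial linear rate (Theorem 5). The condition involves neither the zero-sum rewards, the expert, nor the numbers of states and actions.
- *A matching barrier.* The threshold cannot be improved by any constant factor (Theorem 6 and Proposition 7).

**New technical ingredients.** The classification uses zero-sum rewards that pin every approximate equilibrium near a prescribed profile. These rewards cancel when we average over deviations, so mere existence of equilibria forces convexity. For the threshold, we write the interaction between the players as a correlation of two score martingales along a geometrically stopped trajectory. This loses exactly one factor of the horizon. For hardness, we tune a coordination game to its bifurcation point. Its response there is a cube root, which amplifies arbitrarily weak signals from other states.

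| Reference | Setting | Result |
|---|---|---|
| Kalogiannis et al. (2025); Anonymous (2026) | Zero-sum cMG | Global convergence with separated time scales |
| Barakat et al. (2026) | Concave utilities | Existence; learning in the potential case |
| Sun et al. (2024) | Regularized static games | Convergence when regularization dominates all payoffs |
| Daskalakis et al. (2023) | Unregularized general-sum Markov games | PPAD-hardness |
| **Theorem 1** | **All continuous anchors** | **Necessary and sufficient condition for a value** |
| **Theorems 5 and 6** | **KL-anchored general-sum games** | **Exact tractability threshold** |

Table 1: The closest guarantees.

### 1.2 Related Work

Shapley (1953) proved that discounted zero-sum Markov games have a value in stationary policies. His argument extends to statewise regularizers, including the two-sided entropy of Perolat et al. (2021), Zeng et al. (2022) and Cen et al. (2022), which Liu et al. (2025) call bidilated. Convexity in one's own occupancy measure is known to suffice for existence (Gemp et al., 2024; Barakat et al., 2026). We show that it is also necessary.

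The closest converses we know characterize path payoffs that admit pure positional strategies in turn-based graph games (Gimbert & Zielonka, 2005; Kozachinskiy, 2021). They do not cover nonlinear functions of expected occupancies. Characterizations of KL through its chain rule are classical (Csiszár, 2008).

Hussain et al. (2023) study learning in nearly zero-sum static games. Following quantal response equilibria from high to low temperature goes back to McKelvey & Palfrey (1995) and Turocy (2005). Our contribution there is a polynomial bound on the conditioning of the path, valid up to the hardness threshold. The bifurcation in our reduction is the familiar one of logit coordination (Brock & Durlauf, 2001).

## 2 Preliminaries

**Notation.** We write $\Delta(X)$ for the distributions on $X$, $e_a$ for a point mass, and $\|\cdot\|$ for the Euclidean or spectral norm. For a vector $w$, let $\operatorname{osc}w=\max w-\min w$. Auxiliary symbols in the appendices are local to each proof.

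### 2.1 Markov Games and Anchors

Fix finite sets $\mathcal S,\mathcal A,\mathcal B$, a kernel $\mathbb P(s'\mid s,a,b)$, a discount $\gamma\in(0,1)$, and an initial distribution $\varrho$ with $\varrho_{\min}>0$. Stationary policies $x=(x_s)$ and $y=(y_s)$ induce the occupancy measure

$$\lambda(s,a,b)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a,b_t=b)=d_s\,x_s(a)\,y_s(b).$$

Its marginals are $\mu_{s,a}=d_sx_s(a)$ and $\nu_{s,b}=d_sy_s(b)$, and $d_s\ge(1-\gamma)\varrho_{\min}$. We use the standard fact that, for fixed $y$, the map $x\mapsto\mu$ is a homeomorphism onto the polytope defined by the flow equations.

**Solution concept.** Both players minimize, with costs $J_1$ and $J_2$. A profile is an *$\epsilon$-equilibrium* if no stationary deviation lowers the deviator's cost by more than $\epsilon$. An *equilibrium* is a $0$-equilibrium. A game *has a value* if it has an equilibrium and all its equilibria give the same pair of costs.

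For the classification, let $\mathcal B=\mathcal A$ with $|\mathcal A|\ge2$, and label states by natural numbers.

**Definition 1 (Anchor).** An *anchor* is a pair $F=(F_1,F_2)$ of real functions on the finitely supported distributions of the form $d_sx_s(a)y_s(b)$ on $\mathbb N\times\mathcal A^2$. Both functions must be continuous when the states are restricted to any finite set. An *environment* is a tuple $(\mathcal S,\mathbb P,r,\gamma,\varrho)$ with $\mathcal S\subset\mathbb N$ finite and $r:\mathcal S\times\mathcal A^2\to\mathbb R$. The anchored game has costs

$$J_1=\langle r,\lambda\rangle+F_1(\lambda),\qquad J_2=-\langle r,\lambda\rangle+F_2(\lambda).$$

Each of $(\mu,y)$ and $(\nu,x)$ determines $\lambda$, so we also write $F_1(\mu,y)$ and $F_2(\nu,x)$. The *nonconvexity* $\operatorname{nc}(F)\in[0,\infty]$ is the supremum of

$$F_1\Big(\sum_jw_j\mu^j,\,y\Big)-\sum_jw_jF_1(\mu^j,y)$$

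and of the analogous expression for $F_2$. The supremum runs over all opponent policies and all finite convex combinations of finitely supported distributions. The anchor is *convex* if $\operatorname{nc}(F)=0$.

**Definition 2 (Statewise anchor).** An anchor is *statewise* if $F_1+F_2$ is constant and

$$F_1(\lambda)=\sum_sd_sf_s(x_s,y_s),$$

where each $f_s$ is continuous, convex in its first argument and concave in its second.

### 2.2 Discounted Kullback-Leibler Divergence

Given fully mixed expert policies $\bar x,\bar y$, set

$$K_1=\sum_sd_s\,\mathrm{KL}(x_s\|\bar x_s),\qquad K_2=\sum_sd_s\,\mathrm{KL}(y_s\|\bar y_s).$$

The anchor of Anonymous (2026) is $F_1=-F_2=\tau(K_1-K_2)$. It is statewise.

## 3 Insights on Anchors: A Converse to Shapley's Theorem

Call $F$ *Hölder* if there are $C,\alpha>0$ such that, for every $n$,
$$|F_i(\lambda)-F_i(\lambda')|\le Cn^C\|\lambda-\lambda'\|_1^\alpha$$
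whenever both measures are supported on the first $n$ states. Only the complexity statement below needs this condition.

**Theorem 1 (Classification).** *Every anchor falls in exactly one of three classes.*

1. *It is statewise. Then the anchored game has a value in every environment.*
2. *It is not convex. Then some environment has no $\epsilon$-equilibrium, for some $\epsilon>0$.*
3. *It is convex and $F_1+F_2$ is not constant. Then every environment has an equilibrium, and some environment has two equilibria with different costs. If $F$ is Hölder, finding an $\epsilon$-equilibrium is PPAD-hard under Turing reductions. This holds even when $\|r\|_\infty$, $1/(1-\gamma)$, $1/\varrho_{\min}$ and $1/\epsilon$ are polynomial in $|\mathcal S|$.*

*In particular, the anchored game has a value in every environment if and only if the anchor is statewise.*

Games in the first class are solved by iterating Shapley's $\gamma$-contraction

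$$V(s)\leftarrow\min_u\max_v\Big\{f_s(u,v)+\mathbb E_{a\sim u,\,b\sim v}\big[r(s,a,b)+\gamma\,\mathbb EV(s')\big]\Big\}.$$

Thus a zero-sum occupancy objective that always has an equilibrium also has a Bellman equation. This conclusion survives approximation.

**Theorem 2 (Stability).** *Let $\epsilon^\star(F)$ be the infimum of those $\epsilon\ge0$ for which every environment has an $\epsilon$-equilibrium. Then*

$$\epsilon^\star(F)=\operatorname{nc}(F).$$

*If $F_1+F_2$ is constant, the uniform distance from $F$ to the statewise anchors lies between $\epsilon^\star(F)/2$ and $2\epsilon^\star(F)$.*

Next consider occupancy matching. Fix a positive distribution $\bar d$ on $\mathbb N$, and put $\bar\mu_{s,a}=\bar d_s\bar x_s(a)$ and $\bar\nu_{s,b}=\bar d_s\bar y_s(b)$. For a continuous convex $f:[0,\infty)\to\mathbb R$ with $f(1)=0$, let $D_f(\mu\|\bar\mu)=\sum_{s,a}\bar\mu_{s,a}f(\mu_{s,a}/\bar\mu_{s,a})$.

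**Corollary 3 (Only KL works).** *The anchor $F_1=-F_2=D_f(\mu\|\bar\mu)-D_f(\nu\|\bar\nu)$ admits an equilibrium in every environment if and only if $f(t)=c\,t\log t+c'(t-1)$ for some $c\ge0$ and $c'\in\mathbb R$.*

So the Jensen-Shannon, $\chi^2$, squared Hellinger and total variation anchors all fail.

## 4 Local Stability of Simultaneous Self-Play

The proof of Theorem 1 uses discounts close to one. At a fixed discount, KL anchoring can absorb some departure from the statewise class. To find out how much, consider

$$J_1=G_1(\lambda)+\tau(K_1-K_2),\qquad J_2=G_2(\lambda)-\tau(K_1-K_2).\tag{1}$$

Here $G_1,G_2$ are $C^3$ near $\Delta(\mathcal S\times\mathcal A\times\mathcal B)$, with partial derivatives of orders one to three bounded by $C_G$ on that simplex. They need not be convex.

**Definition 3 (Two defects).** Let $\delta=\max_\lambda\operatorname{osc}\nabla(G_1+G_2)(\lambda)$. Let $\ell\ge0$ be the least number such that

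$$D^2G_1(\lambda)[k_1,k_1+k_2]+D^2G_2(\lambda)[k_2,k_1+k_2]\ge-\ell\big(\|k_1\|_1^2+\|k_2\|_1^2\big)$$

for all $\lambda$ and all vectors $k_1,k_2$ whose entries sum to zero. The *margin* is

$$\sigma=1-\frac{\ell+\delta/4}{\tau(1-\gamma)}.$$

For a Markov game with stage costs $c_1,c_2$, we have $\ell=0$ and $\delta=\operatorname{osc}(c_1+c_2)$. For a zero-sum game, $\delta=0$ and $\ell$ is the smoothness constant of $G_1$ in the $1$-norm. Adding zero-sum rewards changes neither defect.

Parametrize $x_s(a)\propto\bar x_s(a)e^{\chi_{s,a}}$ and $y_s(b)\propto\bar y_s(b)e^{\psi_{s,b}}$, and let $\theta=(\chi,\psi)$. For $\beta\in[0,1]$, define

$$J_1^\beta=\tfrac\beta\tau G_1+K_1-K_2,\qquad J_2^\beta=\tfrac\beta\tau G_2-K_1+K_2.$$

At $\beta=1$ this is (1) divided by $\tau$. Let $V_1$ be the unnormalized discounted value, under $(x,y)$, of the stage cost
$$\tfrac\beta\tau\nabla G_1(\lambda)_{s,a,b}+\mathrm{KL}(x_s\|\bar x_s)-\mathrm{KL}(y_s\|\bar y_s).$$
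Put

$$q_1(s,a)=\mathbb E_{b\sim y_s}\big[\tfrac\beta\tau\nabla G_1(\lambda)_{s,a,b}+\gamma\,\mathbb EV_1(s')\big].$$

Define $V_2,q_2$ symmetrically, and set $q=(q_1,q_2)$ and $g(\theta,\beta)=\theta+q(\theta,\beta)$. The Fisher matrix $\mathbf\Sigma$ is given, for $h=(h_1,h_2)$, by

$$h^\top\mathbf\Sigma h=I_1+I_2,\qquad I_1=\sum_sd_s\operatorname{Var}_{x_s}(h_{1,s}),\qquad I_2=\sum_sd_s\operatorname{Var}_{y_s}(h_{2,s}).$$

**Lemma 4.** *Let $\sigma>0$ and $\beta\in[0,1]$. The equilibria of $(J_1^\beta,J_2^\beta)$ correspond bijectively to the zeros of $g(\cdot,\beta)$. At every zero,*

$$h^\top\mathbf\Sigma\,(D_\theta g)\,h\ge\sigma\,h^\top\mathbf\Sigma h\qquad\text{for all }h.$$

## 5 Computing an Anchored Equilibrium

Both players take the same natural policy gradient step at the same time:

$$\theta\leftarrow\theta-\eta\,g(\theta,\beta).\tag{Sim-NPG}$$

For player 1 this reads $x_s\leftarrow x_s^{1-\eta}\bar x_s^{\eta}e^{-\eta q_1(s,\cdot)}$, up to normalization. *Annealed self-play* starts at the expert, $\theta=0$. It takes $T_0$ steps at each of $\beta=1/m,2/m,\dots,1$, and then continues at $\beta=1$.

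Let $p_{\min}$ be the smallest expert probability. In Theorem 5 and its proof, "polynomial" refers to $|\mathcal S|$, $|\mathcal A|$, $|\mathcal B|$, $1/(1-\gamma)$, $1/\varrho_{\min}$, $C_G/\tau$, $\log(1/p_{\min})$ and $1/\sigma$.

**Theorem 5 (Below the threshold).** *If $\ell+\delta/4<\tau(1-\gamma)$, game (1) has exactly one equilibrium. Let $\theta^\star$ be the corresponding zero of $g(\cdot,1)$. There are polynomially bounded $1/\eta$, $m$, $T_0$ and $P$ such that, for every $\epsilon\in(0,1)$, annealed self-play satisfies*
$$\|\theta_t-\theta^\star\|\le\epsilon\qquad\text{for all }t\ge P\log(2/\epsilon).$$
*These iterates are $\tau P\epsilon$-equilibria. The same holds if every evaluation of $q$ has error at most $\epsilon/P$.*

For Markov games, $q$ is obtained by solving linear systems, and rounding can be absorbed into the evaluation error. The algorithm therefore runs in time polynomial in the listed parameters, the input length and $\log(1/\epsilon)$.

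**Theorem 6 (Above the threshold).** *Fix any rationals $\gamma\in(0,1)$, $\tau>0$ and $\delta>4\tau(1-\gamma)$. There is $c>0$ such that finding a $(c/|\mathcal S|)$-equilibrium of (1) is PPAD-hard for Markov games with $\operatorname{osc}(c_1+c_2)\le\delta$. This holds with two actions per player, uniform experts, uniform $\varrho$, and costs bounded by a constant.*

**Proposition 7.** *Fix $\gamma\in(0,1)$ and $\tau>0$.*

1. *If $\ell,\delta\ge0$ and $\ell+\delta/4>\tau(1-\gamma)$, some five-state game (1) with defects at most $\ell,\delta$ has multiple equilibria.*
2. *If $\ell>\tau(1-\gamma)$, some five-state zero-sum game (1) with defect at most $\ell$ has no equilibrium.*
3. *If $\gamma^2\ell>\tau(1-\gamma)$, the game in part 2 can have $G_1$ equal to a concave quadratic function of $\nu$ alone. It then also has no equilibrium when logit differences are bounded by any positive constant.*

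**Remark 1.** Definition 1 of Anonymous (2026) asks only that the objective be convex in $\mu$ and concave in $\nu$. Part 3 shows that Theorem 9 of that paper needs more, since the equilibrium it targets may not exist. The reason is that changing $x$ moves $\nu$ as well as $\mu$. Its treatment of KL-regularized Markov games is not affected by this example. For nonlinear objectives, Theorem 5 supplies the sufficient condition $\ell<\tau(1-\gamma)$.

## 6 Conclusion

Only statewise anchors give self-play a value in every environment. At a fixed horizon, the KL anchor tolerates nonlinearity and general-sum incentives up to $\ell+\delta/4=\tau(1-\gamma)$, and no further in the worst case. We have not treated the boundary itself, more than two players, or function approximation.

## A Classification of Anchors: Proofs of Section 3

### A.1 Existence and Pinning

The first lemma is essentially the existence theorem of Gemp et al. (2024). We need a version with constraints.

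**Lemma 8.** *Suppose $J_1=H_1(\mu,y)$ and $J_2=H_2(\nu,x)$, where each $H_i$ is continuous and convex in its first argument. Then an equilibrium exists. This remains true if each $x_s$ and $y_s$ is restricted to a nonempty compact convex set.*

*Proof.* For fixed $y$, the feasible $\mu$ form a convex set, since a restriction on $x_s$ places $\mu_s$ in a convex cone. Hence
$$x'\mapsto J_1(x',y)+\|\mu(x',y)-\mu(x,y)\|^2$$
has a unique minimizer. By Berge's theorem it is continuous in $(x,y)$. Combine this map with its counterpart for player 2 and take a Brouwer fixed point. A point that minimizes a convex function plus the squared distance to that point also minimizes the convex function. So the fixed point is an equilibrium. □

**Lemma 9 (Pinning).** *Let $T\subseteq\mathcal S$ be closed under transitions, and let $x^0,y^0$ have all entries at least $p>0$ on $T$. Suppose that $|F_i|\le B$ on measures supported on $\mathcal S$, and that*

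$$r(s,a,b)=M\langle e_a-x_s^0,\;e_b-y_s^0\rangle\qquad(s\in T).$$

*If neither player gains more than $\epsilon$ at $(x,y)$ by deviating on $T$, then*

$$\sum_{s\in T}\big(\|x_s-x_s^0\|+\|y_s-y_s^0\|\big)\le E:=\frac{4B+2\epsilon}{Mp(1-\gamma)\varrho_{\min}}.$$

*Proof.* Put $u_s=x_s-x_s^0$ and $v_s=y_s-y_s^0$. The states in $T$ contribute $R(x,y)=M\sum_Td_s\langle u_s,v_s\rangle$ to $\langle r,\lambda\rangle$. Deviations on $T$ do not change the contribution of the other states.

Player 1 can play $x_s^0-pv_s/\|v_s\|$ on $T$, and player 2 can play $y_s^0+pu_s/\|u_s\|$, with $0/0=0$. These deviations give

$$R(x,y)\le-Mp(1-\gamma)\varrho_{\min}\sum_T\|v_s\|+2B+\epsilon,$$
$$-R(x,y)\le-Mp(1-\gamma)\varrho_{\min}\sum_T\|u_s\|+2B+\epsilon.$$

Add the two inequalities. □

At every profile that agrees with $(x,y)$ on $T$, it follows that $|R|\le ME^2$. This tends to zero as $M\to\infty$.

### A.2 Proof of Theorem 2

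**Step 1: $\operatorname{nc}(F)\le\epsilon^\star(F)$.** Suppose every environment has an $\epsilon$-equilibrium. Fix a finite set $T$, positive distributions $\mu^1,\dots,\mu^n\in\Delta(T\times\mathcal A)$, convex weights $w_j$, and a fully mixed $y^0$. Let $d^j$ be the state marginal of $\mu^j$.

Make the states of $T$ absorbing, and add states $o_1,\dots,o_n$, indexed cyclically. At $o_j$, action 1 of player 1 leads to a state drawn from $d^j$. Its other actions lead to $o_{j+1}$. For small $t>0$, take $\gamma=1-t$ and a positive $\varrho$ with $\varrho(o_1)=1-t$. The kernel ignores player 2, so $\mu$ depends on $x$ alone.

Let $x^j$ be a fully mixed policy that equals $\mu_s^j/d_s^j$ on $T$, and plays action 1 with probability $1-t$ at $o_j$ and probability $t$ at the other new states. Then $\mu(x^j)\to\mu^j$ as $t\to0$. Let $x^0$ be the fully mixed policy with $\mu(x^0)=\sum_jw_j\mu(x^j)$.

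Use the rewards of Lemma 9 at all states, with target $(x^0,y^0)$, and let $(x,y)$ be an $\epsilon$-equilibrium. Since $R(\cdot,y)$ is linear in $\mu$,

$$\sum_jw_jR(x^j,y)=R(x^0,y)=0.$$

Averaging the equilibrium inequalities for the deviations $x^j$ therefore gives

$$R(x,y)+F_1(\mu(x),y)\le\sum_jw_jF_1(\mu(x^j),y)+\epsilon.$$

As $M\to\infty$, we have $(x,y)\to(x^0,y^0)$ and $R(x,y)\to0$. Letting $t\to0$ afterwards yields

$$F_1\Big(\sum_jw_j\mu^j,y^0\Big)\le\sum_jw_jF_1(\mu^j,y^0)+\epsilon.$$

Continuity removes the positivity assumptions. Player 2 is symmetric.

**Step 2: $\epsilon^\star(F)\le\operatorname{nc}(F)$.** Assume $\epsilon=\operatorname{nc}(F)$ is finite, and fix an environment. Replace each $F_i$ by its convex envelope $\check F_i$ in its first argument on $\Delta(\mathcal S\times\mathcal A)$. Then $F_i-\epsilon\le\check F_i\le F_i$.

The convex envelope of a continuous function on a polytope is continuous, and taking envelopes is nonexpansive in the uniform norm. So $\check F_i$ is jointly continuous. Lemma 8 gives an equilibrium of the modified game, which is an $\epsilon$-equilibrium of the original one.

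**Step 3: constant-sum anchors.** Again assume $\epsilon=\operatorname{nc}(F)$ is finite, and put $f_s(u,v)=F_1(e_s\otimes u\otimes v)$. Apply the definition of $\operatorname{nc}$ to $\mu=\sum_sd_s(e_s\otimes x_s)$ for player 1, and to $\nu=\sum_sd_s(e_s\otimes y_s)$ for player 2. Because $F_1+F_2$ is constant, the two inequalities give

$$\Big|F_1(\lambda)-\sum_sd_sf_s(x_s,y_s)\Big|\le\epsilon.$$

Write $\operatorname{vex}$ and $\operatorname{cav}$ for convex and concave envelopes, and let $\tilde f_s=\operatorname{vex}_u\operatorname{cav}_vf_s$. This function is continuous and convex in $u$. It is concave in $v$, being an infimum of concave functions. Moreover,

$$f_s-\epsilon\le\operatorname{vex}_uf_s\le\tilde f_s\le\operatorname{cav}_vf_s\le f_s+\epsilon.$$

So $F$ is within $2\epsilon$ of a statewise anchor.

Conversely, statewise anchors are convex, because $d_sf_s(\mu_s/d_s,y_s)$ is the perspective of a convex function, and likewise for player 2. An anchor within distance $D$ of a statewise one thus has nonconvexity at most $2D$. □

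### A.3 Proof of Theorem 1

By Step 3, statewise anchors are exactly the convex constant-sum anchors. The three classes therefore partition all anchors. In class 1, Lemma 8 gives an equilibrium, and all equilibria of a constant-sum game have the same costs. Class 2 is covered by Theorem 2. In class 3, Lemma 8 gives existence. The remaining claims follow from a simulation.

**Lemma 10.** *Let $F$ be in class 3. Let $\Gamma$ be any general-sum Markov game with action sets $\mathcal A$, discount $1/2$, any initial distribution, and stage costs $c_i\in[-1,1]$. Write $U_i=\langle c_i,\lambda_\Gamma\rangle$. For each $\epsilon\in(0,1)$ there are $\kappa\in(0,1)$, constants $A_1,A_2$, and an environment consisting of the states of $\Gamma$ and a set $T$, with the following property.*

*If neither player gains more than $1$ at $(x,y)$ by deviating on $T$, then*

$$|J_i-A_i-\kappa U_i|\le\kappa\epsilon$$

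*at every profile that agrees with $(x,y)$ on $T$. If $F$ is Hölder, then $1/\kappa$, $\|r\|_\infty$, $1/(1-\gamma)$ and $1/\varrho_{\min}$ are polynomial in $1/\epsilon$ and the number of states.*

*Proof.* Take two measures at which $F_1+F_2$ differs, and a third supported on states used by neither. The third differs in value from one of the first two. We thus have two measures with disjoint state supports and different values. Gluing their policies and using continuity, we obtain a finite $T$, rational fully mixed $x^0,y^0$, and rational $d^0,d^1\in\Delta(T)$ such that the functions

$$a_i(p)=F_i(d^p\otimes x^0\otimes y^0),\qquad d^p=(1-p)d^0+pd^1,$$

have a nonconstant sum on $[0,1]$.

Both $a_i$ are continuous and convex. They have second-order expansions almost everywhere, and $(a_1+a_2)'$ is nonzero on a set of positive measure. Hence there is $p_0\in(0,1)$ with

$$a_i(p)=A_i+m_i(p-p_0)+O\big((p-p_0)^2\big),\qquad m_1+m_2\ne0.$$

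All these objects, and the implied constants below, depend only on $F$. Set $w=(c_1+c_2)/(m_1+m_2)$.

Label the states of $\Gamma$ by the smallest integers outside $T$. Make the states of $T$ absorbing, and pin them to $(x^0,y^0)$ as in Lemma 9. Take $\gamma=1-t$ and $\varrho=(1-t)\varrho_\Gamma+t\,\mathrm{Unif}(\mathcal S)$. At a triple $z=(s,a,b)$ of $\Gamma$, follow the kernel of $\Gamma$ with probability $1/2$. Otherwise draw the next state from $d^{\,p_0+\kappa w(z)}$. Set

$$r(z)=\frac{\kappa}{2t}\big(c_1(z)-m_1w(z)\big).$$

A trajectory started in $\Gamma$ is still there at time $k$ with probability $2^{-k}$. Since $\sum_k(1-\gamma^{k+1})2^{-k}=O(t)$, we have, uniformly over policies,

$$\big\|\lambda|_\Gamma/(2t)-\lambda_\Gamma\big\|_1=O(t),\qquad\big\|d-d^{\,p_0+\kappa\langle w,\lambda_\Gamma\rangle}\big\|_1=O(t).$$

Let $E$ be the bound of Lemma 9 with $\epsilon=1$, and let $\omega$ be a modulus of continuity of $F$ on measures supported on $\mathcal S$. Up to an error

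$$O(\kappa^2+t)+\omega\big(O(t+E)\big)+ME^2,\tag{2}$$

the costs are

$$J_1=A_1+\kappa\langle c_1-m_1w+m_1w,\lambda_\Gamma\rangle=A_1+\kappa U_1,$$
$$J_2=A_2+\kappa\langle-c_1+m_1w+m_2w,\lambda_\Gamma\rangle=A_2+\kappa U_2.$$

Choose $\kappa$ to be a small multiple of $\epsilon$, then $t$ small, then $M$ large, so that (2) is at most $\kappa\epsilon$. Under the Hölder condition, $B$ is polynomial and $E=O((B+1)|\mathcal S|/(Mt^2))$, so polynomial choices suffice. □

**Two equilibria.** Let $\Gamma$ have one state, and let $u,v$ be the players' probabilities of action 1. Choose costs with
$$U_1=U_2=-uv-\tfrac12(1-u)(1-v),$$
and apply Lemma 10 with $\epsilon=1/100$. Restrict the players first to $u,v\ge3/4$, and then to $u,v\le1/4$. Each restricted anchored game has an equilibrium by Lemma 8. It induces a $2\epsilon$-equilibrium of the restricted $\Gamma$.

We have $\partial_uU_1\le-5/8$ in the first region and $\partial_uU_1\ge1/8$ in the second, and symmetrically for $v$. Hence $u,v\ge0.96$ in the first equilibrium and $u,v\le0.16$ in the second. The restrictions are slack, so each policy is a local minimizer in the unrestricted game. By convexity in occupancy, it is a global minimizer. Finally, $U_1<-0.9$ at the first equilibrium and $U_1>-0.6$ at the second, so the costs $J_1$ differ.

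**Hardness.** Daskalakis et al. (2023, Theorem 3.2) show that, for a constant $c>0$, finding a stationary $(c/n)$-equilibrium of a two-player, $n$-state Markov game with discount $1/2$ is PPAD-hard. Their instances have bounded rewards and two actions per player. Duplicate an action if $|\mathcal A|>2$.

By Lemma 10, a $\kappa\epsilon$-equilibrium of the anchored game restricts to a $3\epsilon$-equilibrium of $\Gamma$. Take $\epsilon=c/(3n)$.

The real constants $p_0,m_1,m_2$ might not be computable. However, approximating them within $\kappa^2$ preserves (2). The reduction can try all points of a polynomial-size grid in a fixed small box around them, and test each answer in $\Gamma$. □

### A.4 Proof of Corollary 3

If $f(t)=ct\log t+c'(t-1)$, the chain rule gives $F_1=c(K_1-K_2)$, which is statewise.

Conversely, suppose equilibria always exist. The anchor is constant-sum, so it is statewise by Theorem 1. Fix $x$ and put $y=\bar y$. Then $F_1=\sum_s\phi_s(d_s)$, where

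$$\phi_s(\bar d_st)=\bar d_s\Big[\sum_a\bar x_s(a)\,f\Big(t\,\frac{x_s(a)}{\bar x_s(a)}\Big)-f(t)\Big].\tag{3}$$

We have $\phi_s(0)=0$, and $F_1$ is affine in $d$. So the functions $\zeta_s(u)=\phi_s(u)-u\phi_s(1)$ satisfy $\sum_s\zeta_s(d_s)=0$. For any three states, labelled $1,2,3$,

$$\zeta_1(u)+\zeta_2(v)=-\zeta_3(1-u-v)=\zeta_1(u+v).$$

Taking $u=0$ gives $\zeta_2=\zeta_1$. Thus $\zeta_1$ is additive and continuous with $\zeta_1(1)=0$, so it vanishes. Therefore the bracket in (3) is proportional to $t$ on $[0,1/\bar d_s]$.

If $f$ is smooth on $(0,\infty)$, differentiate the bracket twice in $x_s$ at $\bar x_s$. This shows that $t^2f''(t)$ is proportional to $t$. As $\inf_s\bar d_s=0$, it follows that $f$ lies in the span of $1$, $t$ and $t\log t$.

For general $f$, average the dilations $f(ut)$ against smooth densities supported in $(1/2,1)$ and concentrating at $1$. The averages are smooth, inherit the property of the bracket, and converge pointwise to $f$. A finite-dimensional span is closed under such limits. Convexity and $f(1)=0$ give the stated form. □

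## B Convergence Below the Threshold

### B.1 Proof of Lemma 4

Stop the trajectory $z_t=(s_t,a_t,b_t)$ at an independent time $N$ with $\Pr(N=t)=(1-\gamma)\gamma^t$. Then $z_N$ has law $\lambda$, and for every function $f$,

$$\mathbb E\sum_{t\le N}f(z_t)=\frac{\langle f,\lambda\rangle}{1-\gamma}.\tag{4}$$

**A deviation identity.** Let $(x,y)$ have logits $\theta$. Let $x'$ be any policy, and write $d',\lambda'$ for the occupancies of $(x',y)$. Apply the performance difference lemma (Kakade & Langford, 2002) to the linearized cost, and use

$$\mathrm{KL}(x_s'\|\bar x_s)-\mathrm{KL}(x_s\|\bar x_s)=\mathrm{KL}(x_s'\|x_s)+\langle x_s'-x_s,\chi_s\rangle.$$

This gives

$$\begin{aligned}J_1^\beta(x',y)-J_1^\beta(x,y)={}&\sum_sd_s'\langle x_s'-x_s,g_{1,s}\rangle+\sum_sd_s'\,\mathrm{KL}(x_s'\|x_s)\\&+\tfrac\beta\tau\big[G_1(\lambda')-G_1(\lambda)-\langle\nabla G_1(\lambda),\lambda'-\lambda\rangle\big].\end{aligned}\tag{5}$$

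The same holds for player 2. Differentiating at $x'=x$ shows that

$$(\nabla_\chi J_1^\beta,\;\nabla_\psi J_2^\beta)=\mathbf\Sigma g.\tag{6}$$

**Equilibria are zeros.** If $x_s(a)=0$, replacing $x$ by $(1-t)x+t\bar x$ changes $J_1^\beta$ by at most $ct\log t+O(t)$ for some $c>0$. This is negative for small $t$, so equilibria are fully mixed. By (6), $g$ is then constant across actions for each player and state. Adding such constants to $\theta$ changes neither the policies nor $q$. Hence exactly one choice of logits has $g=0$.

**Zeros are equilibria.** Let $D$ be the KL sum in (5). By (4), the divergence between the stopped trajectories under $(x',y)$ and $(x,y)$ is $D/(1-\gamma)$. Data processing and Pinsker's inequality give $\|\lambda'-\lambda\|_1^2\le2D/(1-\gamma)$.

Definition 3 with $k_2=0$ bounds the bracket in (5) below by $-\frac\ell2\|\lambda'-\lambda\|_1^2$. So when $g=0$, (5) is at least $\sigma D\ge0$.

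**The Jacobian.** Fix a zero and a direction $h$. Let $\partial_i$ denote differentiation along $h_i$, and let $k_i=\partial_i\lambda$. The scores of the stopped trajectory are

$$X_1=\sum_{t\le N}\big(h_1(s_t,a_t)-\langle x_{s_t},h_{1,s_t}\rangle\big),\qquad X_2=\sum_{t\le N}\big(h_2(s_t,b_t)-\langle y_{s_t},h_{2,s_t}\rangle\big).$$

The summands are martingale differences, and the two actions are independent given the state. By (4),

$$\mathbb EX_i^2=\frac{I_i}{1-\gamma},\qquad\mathbb EX_1X_2=0.$$

The geometric tail of $N$ allows differentiation under the expectation. For a fixed trajectory, $X_1$ does not depend on $\psi$. Therefore

$$k_i(z)=\mathbb E[\mathbb 1\{z_N=z\}X_i],\qquad\partial_1\partial_2\lambda(z)=\mathbb E[\mathbb 1\{z_N=z\}X_1X_2].$$

In particular, $\|k_i\|_1^2\le I_i/(1-\gamma)$.

Since $g=0$, expanding (5) to second order gives $\partial_i^2J_i^\beta=I_i+\frac\beta\tau D^2G_i[k_i,k_i]$. The KL terms cancel in $J_1^\beta+J_2^\beta$. With $w=\nabla(G_1+G_2)(\lambda)$, differentiating (6) thus yields

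$$\begin{aligned}h^\top\mathbf\Sigma(D_\theta g)h&=\partial_1^2J_1^\beta+\partial_2^2J_2^\beta+\partial_1\partial_2(J_1^\beta+J_2^\beta)\\&=I_1+I_2+\tfrac\beta\tau\Big(\sum_{i=1}^2D^2G_i[k_i,k_1+k_2]+\mathbb E[w(z_N)X_1X_2]\Big).\end{aligned}$$

The Hessian terms are at least $-\ell(I_1+I_2)/(1-\gamma)$. As $\mathbb EX_1X_2=0$, we may shift $w$ by a constant so that $|w|\le\delta/2$. Cauchy-Schwarz then gives

$$\big|\mathbb E[w(z_N)X_1X_2]\big|\le\frac{\delta\sqrt{I_1I_2}}{2(1-\gamma)}\le\frac{\delta(I_1+I_2)}{4(1-\gamma)}.$$

Since $\beta\le1$, the total is at least $\sigma(I_1+I_2)$. □

### B.2 Proof of Theorem 5

**Regularity.** We have $\|q\|_\infty\le R:=(C_G/\tau+\log(1/p_{\min}))/(1-\gamma)$. All zeros therefore lie in the cube $\|\theta\|_\infty\le R+1$. So do all iterates, provided $\eta\le1$ and evaluation errors are at most one.

We claim that some polynomially bounded $L\ge1$ satisfies, on this cube and for $\beta\in[0,1]$,

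$$\|\partial_\beta q\|\le L,\qquad\|D_\theta^2q\|\le L,\qquad\|(D_\theta q)h\|\le L\|h\|_{\mathbf\Sigma}\le L\|h\|,\tag{7}$$

where $\|h\|_{\mathbf\Sigma}^2=h^\top\mathbf\Sigma h$.

Indeed, $q$ depends on $\theta$ only through the local policies and their KL divergences. It is built from these and $\beta$ using sums, products, $\nabla G_i/\tau$, and the resolvent $(\mathbf I-\gamma\mathbb P_{x,y})^{-1}$. The resolvent has $\infty$-norm $1/(1-\gamma)$, so this outer map has polynomially bounded first and second derivatives.

For the inner map,
$$\partial_1x_s(a)=x_s(a)\big(h_1(s,a)-\langle x_s,h_{1,s}\rangle\big),\qquad\partial_1\mathrm{KL}(x_s\|\bar x_s)=\operatorname{Cov}_{x_s}(\chi_s,h_{1,s}).$$
Both are bounded in absolute value by $(R+1)\operatorname{Var}_{x_s}(h_{1,s})^{1/2}$, and their derivatives are $O((R+1)\|h\|^2)$. The same holds for $y$. Finally, $\operatorname{Var}_{x_s}(h_{1,s})\le\|h\|_{\mathbf\Sigma}^2/((1-\gamma)\varrho_{\min})$ and $\mathbf\Sigma\preceq\mathbf I$. This proves (7).

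**A well-conditioned norm.** The Fisher matrix is singular, and its positive eigenvalues can be exponentially small. The third bound in (7) lets us regularize it. At a zero, put

$$\mathbf M=D_\theta g=\mathbf I+D_\theta q,\qquad\kappa=\sigma/L^2,\qquad\mathbf H=\mathbf\Sigma+\kappa\mathbf I.$$

Then $\kappa\mathbf I\preceq\mathbf H\preceq2\mathbf I$. Lemma 4, (7) and Young's inequality give

$$h^\top\mathbf H\mathbf Mh\ge\sigma\|h\|_{\mathbf\Sigma}^2+\kappa\|h\|^2-\kappa L\|h\|\,\|h\|_{\mathbf\Sigma}\ge\tfrac\kappa2\|h\|^2.\tag{8}$$

In particular, $\mathbf M$ is invertible and $\|\mathbf M^{-1}\|\le4/\kappa$.

**Existence and uniqueness.** By compactness and the implicit function theorem, the number of zeros is finite and locally constant in $\beta$. At $\beta=0$, the point $\theta=0$ is a zero. For any equilibrium $(x,y)$ at $\beta=0$, add the inequalities for deviating to $\bar x$ and to $\bar y$. This gives
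$$0\le-K_2(\bar x,y)-K_1(x,\bar y),$$
so $(x,y)=(\bar x,\bar y)$. Hence each $\beta\in[0,1]$ has exactly one zero $\theta_\beta$, and $\|d\theta_\beta/d\beta\|\le4L/\kappa$.

**Local contraction.** Set $r=\kappa/(4L)$ and $\eta=\kappa/(32L^2)$. Fix $\beta$, evaluate $\mathbf H,\mathbf M$ at $\theta_\beta$, and let $e=\theta-\theta_\beta$ satisfy $\|e\|\le r$. By (7), $\|g-\mathbf Me\|\le L\|e\|^2/2$ and $\|g\|\le2L\|e\|$. By (8), $e^\top\mathbf Hg\ge\kappa\|e\|^2/4$. Hence

$$\|e-\eta g\|_{\mathbf H}^2\le\|e\|_{\mathbf H}^2-\big(\tfrac{\eta\kappa}2-8\eta^2L^2\big)\|e\|^2\le\big(1-\tfrac{\eta\kappa}8\big)\|e\|_{\mathbf H}^2.$$

Suppose evaluation errors have norm at most $\zeta$. Summing a geometric series gives

$$\|e_t\|\le\sqrt{2/\kappa}\,\big(1-\tfrac{\eta\kappa}{16}\big)^t\|e_0\|+23\,\zeta\,\kappa^{-3/2},\tag{9}$$

as long as the earlier iterates lie within $r$ of $\theta_\beta$.

**Following the path.** Put $r_0=r\sqrt{\kappa/8}$, and require $23\zeta\kappa^{-3/2}\le\min\{r_0/4,\epsilon/2\}$. If $\|e_0\|\le r_0$, induction in (9) keeps all iterates within $r$. Choose

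$$T_0=\Big\lceil\frac{16}{\eta\kappa}\log\big(4\sqrt{2/\kappa}\big)\Big\rceil,\qquad m=\Big\lceil\frac{8L}{\kappa r_0}\Big\rceil.$$

A stage that starts within $r_0$ of its zero ends within $r_0/2$. Consecutive zeros are at most $r_0/2$ apart. Since the run starts at the zero for $\beta=0$, every stage starts within $r_0$. At $\beta=1$, (9) gives the claimed rate.

Finally, on the cube, each $J_i/\tau$ is polynomially Lipschitz in either player's logits, uniformly in the other player's policy. So logit error $\epsilon$ gives a $\tau P\epsilon$-equilibrium, after enlarging $P$ if necessary. □

## C Failure Above the Threshold

In this appendix, actions are $\pm1$ and experts are uniform. We identify a local policy with its mean $u$ and write $\mathrm{kl}(u)$ for its divergence from uniform. This function is even, with $\mathrm{kl}'=\operatorname{artanh}$, $\mathrm{kl}(u)=u^2/2+O(u^4)$ and $\mathrm{kl}(u)\le u^2$.

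### C.1 Proof of Theorem 6

We reduce from Pure-Circuit, which is PPAD-complete (Deligkas et al., 2022, Theorem 2.1). An instance is a circuit, possibly cyclic, in which each node is the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to these rules:

- NOR has two inputs and one output. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- PURIFY has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

**Step 1: cube-root networks.** A *network* consists of units $j$, each with one or two input units and a threshold $\vartheta_j\in[-1/2,1/2]$. A solution is a real vector $W$ with

$$\Big|W_j-\sqrt[3]{\vartheta_j-\overline W_j}\Big|\le0.01\quad\text{for all }j,\tag{10}$$

where $\overline W_j$ is the average of $W$ over the inputs of $j$. We show that finding a solution is PPAD-hard.

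Any solution satisfies $\|W\|_\infty\le(\|W\|_\infty+1/2)^{1/3}+0.01$, so $\|W\|_\infty\le5/4$. Read $W_j\ge3/4$ as $1$, read $W_j\le-3/4$ as $0$, and read other values as $\bot$.

If $|\vartheta_j-\overline W_j|\ge1/4$, then $W_j$ has the sign of this difference and $|W_j|\ge0.6$. An *inverter* is a one-input unit with threshold $0$. It maps any input of magnitude at least $0.6$ to an output of opposite sign and magnitude at least $3/4$.

For NOR, use a two-input unit with threshold $-1/2$, followed by two inverters. The input average is at most $-3/4$ if both inputs read $0$, and at least $-1/4$ if either reads $1$. In both cases the output is correct.

For PURIFY, feed the input to two units with thresholds $\pm1/4$, and follow each by one inverter. Every input is at distance at least $1/4$ from one threshold, so some output is Boolean. A Boolean input is copied by both.

**Step 2: the game.** Rescale costs so that $\tau=1$. Fix a rational $\kappa>0$ with $\delta/(4(1-\gamma))>1+\kappa$. For a small rational $\xi>0$, put

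$$\omega=\frac{\xi^2}{6\gamma\kappa^3},\qquad C_0=\frac{\delta(1-\gamma\omega)}{4(1-\gamma)},\qquad\phi(a,b)=\frac{\kappa b-ab}{C_0}.$$

For small $\xi$ we have $C_0\ge1+\kappa$, so $|\phi|\le1$. Implied constants below depend only on $\gamma,\delta,\kappa$.

There are two absorbing states $t_\pm$, where both players pay $\pm\delta/4$. There is also one state for each unit $j$, with costs

$$c_1=\tfrac\delta4\phi+z_j,\qquad c_2=\tfrac\delta4\phi-z_j,\qquad z_j(a,b)=\kappa b-\tfrac12\gamma\omega\xi\vartheta_j\,a.$$

Transitions from $j$ are as follows.

- With probability $1-\omega$, move to $t_\pm$ with probabilities $(1\pm\phi)/2$.
- With probability $\omega$, move to a uniformly random input of $j$ if $a=1$, and to a uniformly random absorbing state if $a=-1$.

Since $|c_1+c_2|\le\delta/2$ everywhere, the oscillation constraint holds. Let $n$ be the number of states and let $\varrho$ be uniform.

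**Step 3: local equations.** Set $\zeta=\xi^5$, and take an $\epsilon$-equilibrium with $\epsilon=(1-\gamma)\zeta^2/(2n)$.

By (5), replacing $x_s$ alone by $\hat x_s\propto e^{-q_1(s,\cdot)}$ gains $d_s'\,\mathrm{KL}(x_s\|\hat x_s)$. This formula extends by continuity to policies on the boundary. Since $d_s'\ge(1-\gamma)/n$, Pinsker's inequality shows that the means of $x_s$ and $\hat x_s$ differ by at most $\zeta$. The same holds for player 2. At the absorbing states the responses are uniform, so
$$V_i(t_\pm)=\pm\frac{\delta}{4(1-\gamma)}+O(\zeta).$$

Define $W_j=V_1(j)/\xi$ and $m=\|W\|_\infty$. Values are bounded, so $\xi m=O(1)$. At state $j$, the stage cost $c_i$ plus the discounted continuation value is

$$Q_1(a,b)=-ab+2\kappa b+\tfrac12\gamma\omega\xi\big((1+a)\overline W_j-\vartheta_ja\big)+O(\zeta),$$
$$Q_2(a,b)=-ab+(\text{a function of }a)+O(\zeta).$$

Let $u,v$ be the players' means at $j$, and put

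$$h=\tfrac12\gamma\omega\xi(\vartheta_j-\overline W_j)=\frac{\xi^3}{12\kappa^3}(\vartheta_j-\overline W_j).$$

Then $v=\tanh u+O(\zeta)$ and $u=\tanh(v+h)+O(\zeta)$. Since $h=O(\xi^2)$, the mean $u$ is bounded away from $\pm1$. We may therefore apply $\operatorname{artanh}$ to obtain

$$\operatorname{artanh}u-\tanh u=h+O(\zeta).\tag{11}$$

The equation $V_1(j)=\mathbb EQ_1+\mathrm{kl}(u)-\mathrm{kl}(v)$ gives

$$\xi W_j=2\kappa u+O\big(u^2+\xi^3(1+m)\big).\tag{12}$$

**Step 4: solving the equations.** Since $|\operatorname{artanh}u-\tanh u|\ge|u|^3/3$, (11) gives $u=O(\xi(1+m)^{1/3})$. Insert this in (12), use $u^2\le|u|$, and maximize over $j$:

$$m=O\big((1+m)^{1/3}+\xi^2(1+m)\big).$$

For small $\xi$, this implies $m=O(1)$ and $u=O(\xi)$. The left side of (11) is $\frac23u^3+O(u^5)$. Hence

$$(2\kappa u/\xi)^3=\vartheta_j-\overline W_j+O(\xi^2).$$

The cube root is $\frac13$-Hölder, so (12) yields

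$$W_j=\sqrt[3]{\vartheta_j-\overline W_j}+O(\xi^{2/3}).$$

Fix $\xi$, independently of the network, so that this error is at most $0.005$. Policy evaluation computes $W$ to any constant accuracy in polynomial time, and a sufficiently accurate approximation satisfies (10). □

### C.2 Proof of Proposition 7

Take a state $o$ and four absorbing states that record the joint action played at $o$. Let $\varrho(o)=p<1$, and spread the remaining mass uniformly. Define functions $\hat a,\hat b$ of $(s,a,b)$ to be the current actions at $o$ and the recorded actions elsewhere. If $u,v$ are the means at $o$, then

$$X:=\langle\hat a,\lambda\rangle=pu,\qquad Y:=\langle\hat b,\lambda\rangle=pv,\qquad Z:=\langle\hat a\hat b,\lambda\rangle=puv.$$

Our objectives $G_i$ depend only on $X,Y,Z$, so best responses are uniform at the absorbing states. With those policies fixed, $K_1=(1-\gamma)p\,\mathrm{kl}(u)$ and $K_2=(1-\gamma)p\,\mathrm{kl}(v)$. Take $p$ close to one.

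*Part 1.* Let

$$G_1=\tfrac\ell2(Y^2-X^2)-\tfrac\delta4Z,\qquad G_2=\tfrac\ell2(X^2-Y^2)-\tfrac\delta4Z.$$

The defects are at most $\ell$ and $\delta$. After division by $p$, the game in $(u,v)$ has the exact potential

$$\Phi(u,v)=\tau(1-\gamma)\big(\mathrm{kl}(u)+\mathrm{kl}(v)\big)-\tfrac{\ell p}2(u^2+v^2)-\tfrac\delta4uv.$$

We have $\Phi(u,u)=(\tau(1-\gamma)-\ell p-\delta/4)u^2+O(u^4)$, which is negative for small $u\ne0$. A global minimizer of $\Phi$ and its negative are therefore distinct equilibria.

*Part 2.* Let $G_1=-G_2=Z-\frac\ell2X^2$. Then

$$J_1/p=uv-\tfrac{\ell p}2u^2+\tau(1-\gamma)\big(\mathrm{kl}(u)-\mathrm{kl}(v)\big).$$

Player 2's best response has the sign of $u$. So if $u\ne0$ at an equilibrium, then $uv>0$, and player 1 gains by switching to $-u$. If $u=0$, then $v=0$, and player 1 gains from a small deviation because $\ell p>\tau(1-\gamma)$. No equilibrium exists.

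*Part 3.* Redefine $\hat a=\hat b=0$ at $o$. Then $X=\gamma pu$ and $Z=\gamma puv$ are linear in $d$, and hence in $\nu$. So $G_1$ is a concave quadratic function of $\nu$. The argument of part 2 applies whenever $\gamma^2\ell p>\tau(1-\gamma)$. It is unchanged if all means are restricted to a symmetric interval of positive length, which is the effect of bounding logit differences. By compactness, there is also no $\epsilon$-equilibrium for sufficiently small $\epsilon$. □
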